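# The conditional collision entropy power inequality for quantum additive noise channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the conditional entropy power inequality for quantum additive noise channels survives when the von Neumann entropy is replaced by the collision entropy. Suppose that the input and the noise are conditionally independent given a quantum memory of arbitrary finite dimension. We prove that the conditional collision entropy power of the output is at least $e^{4G/\pi}/4\approx0.802$ times the sum of those of the input and the noise, where $G$ is Catalan's constant. For an unbounded number of noise sources the constant is $2/\pi$. We construct states that approach these constants in the limit of many modes. The classical constants $27/32$ and $2/e$ therefore fail in the presence of a quantum memory. The proof rests on a Young inequality for the completely bounded $L_p\to L_{p'}$ norm, $1<p<2$, whose optimal constant we compute in every dimension.

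## 1 Introduction

The entropy power inequality [1] quantifies the uncertainty created by additive noise. For independent random variables $X,Y$ with values in $\mathbb R^d$ it reads
$$\exp\frac{2S(X+Y)}d\ge\exp\frac{2S(X)}d+\exp\frac{2S(Y)}d .$$
For Rényi entropies of order larger than one, the sharp Young inequality [2] gives the same statement up to a constant [3, 4]. In the case of the collision entropy $S_2(X)=-\log\int f_X^2$ and $k$ independent summands, Ram and Sason [4] obtained
$$\exp\frac{2S_2(X_1+\dots+X_k)}d\ge2\Big(1-\frac1{2k}\Big)^{2k-1}\sum_{i=1}^k\exp\frac{2S_2(X_i)}d .\tag{1}$$
The constant is $27/32$ for $k=2$, and it decreases to the value $2/e$ found by Bobkov and Chistyakov [3].

Quantum versions of the entropy power inequality are known for the beam splitter [5] and for Werner's convolution [6, 7]. In the latter, an $n$-mode bosonic system $A$ is displaced by a classical random variable $R$, giving an output $C$. De Palma and Huber [8], building on [9], proved that
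$$\exp\frac{S(C|M)}n\ge\exp\frac{S(A|M)}n+\exp\frac{S(R|M)}n\tag{2}$$
when $A$ and $R$ are conditionally independent given a quantum memory $M$. The version for two classical variables is in [10].

Thus a quantum memory does not change the constant for the von Neumann entropy. Without a memory, Qiu and Xiong [11] recently showed that the beam splitter also obeys Young's inequality with the classical constant. These results suggest that (2) might extend to Rényi orders above one with the classical constants.

### 1.1 Our contribution

We show that this extension is false at order two, and we find the optimal inequality that holds in its place. We use the conditional collision entropy
$$S_2(X|M)=-\log\operatorname{tr}\big[(\rho_M^{-1/4}\rho_{XM}\,\rho_M^{-1/4})^2\big],$$
which governs privacy amplification [12] and the success of the pretty good measurement [13]. For $0\le\lambda\le1$, let $H(\lambda)$ be the binary entropy, and set
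$$L(\lambda)=\int_0^\lambda\log\cot\frac{\pi s}2\,ds,\qquad\delta(\lambda)=H(\lambda)-L(\lambda),\qquad c_k=e^{-k\delta(1/k)} .$$

Let $A$ and $R$ be conditionally independent given a finite-dimensional memory $M$, in the sense of Definition 1. Theorem 2 states that for every $\lambda$
$$\frac{S_2(C|M)}n\ge\lambda\frac{S_2(A|M)}n+(1-\lambda)\frac{S_2(R|M)}n+H(\lambda)-2\delta(\lambda).\tag{3}$$
More generally, it gives an entropy power inequality for $k$ summands with constant $c_k$, where
$$c_2=\frac{e^{4G/\pi}}4=0.802\ldots<\frac{27}{32},\qquad\lim_{k\to\infty}c_k=\frac2\pi<\frac2e .$$

Theorem 3 shows that no better inequality holds for all $n$. For any prescribed entropies per mode of $A$ and $R$, inequality (3) with the best $\lambda$ is saturated as $n\to\infty$, and each $c_k$ is optimal. Both theorems remain true when $A$ is classical, so the loss is caused by the memory.

The main tool is a Young inequality for completely bounded norms (Theorem 1). It is an equality for Gaussian kernels in every dimension (Theorem 5), and so gives the exact completely bounded $L_p\to L_{p'}$ norm of the classical heat semigroup. Completely bounded hypercontractivity was introduced in [14], and its defect-free form was shown to fail for finite-dimensional semigroups in [15].

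The proof has three steps. We first bound Gaussian kernels by interpolation in complex time. We then show that Gaussian kernels are extremal. This step adapts the multiplicativity argument of Devetak, Junge, King and Ruskai [16], Lieb's idea of tensoring with a Gaussian and rotating [17], and heat flow monotonicity [18]. Finally, we build a Gaussian memory that saturates the bound to first order at large times, and a maximum principle extends the saturation to all times.

The last step uses the trade-off between conditional entropy and the error of the pretty good measurement. For binary inputs, this trade-off underlies the coding bounds of Alrabiah and Guruswami [19], and Salmon [20] related its optimum to Delsarte's linear program. Lemma 7 is a Euclidean relative of their constructions. Its constant $2/\pi$ matches the exponential rate $\sqrt{e/2\pi}$ of the Cohn–Elkies sphere packing bound announced by OpenAI (see [20, 21]). Our proofs do not use these results.

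Section 2 fixes the notation. Sections 3 and 4 prove the Young inequality, and Section 5 deduces the entropy power inequality. Section 6 constructs the extremal states, and Section 7 contains two applications.

## 2 Preliminaries

As in [8], integrals, densities and convolutions on $\mathbb R^d$ refer to the Lebesgue measure divided by $(2\pi)^{d/2}$. Integrals over auxiliary scalar parameters are not rescaled. The Fourier transform $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ is then unitary. We write
$$\gamma_z(x)=z^{-d/2}e^{-|x|^2/2z},\qquad\hat\gamma_z(\xi)=e^{-z|\xi|^2/2}.$$
For an $n$-mode system we put $d=2n$. The displacement operators are $D(x)$, the symplectic form is $\Delta$, and the vacuum has covariance matrix $\frac12\mathbb 1$ [22].

A state of a classical system $R$ and a memory $M$ is a positive operator-valued function $\rho(x)$ with $\int\operatorname{tr}\rho(x)\,dx=1$. Traces over $R$ are integrals. Except in the intermediate construction of Section 6, memories are finite-dimensional. Inverses are taken on the support, and all collision entropies are assumed finite.

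**Definition 1 (Conditional independence).** The systems $X_1,\dots,X_k$ are conditionally independent given $M$ if
$$M=\bigoplus_jM_1^j\otimes\dots\otimes M_k^j,\qquad\rho_{X_1\dots X_kM}=\bigoplus_jw_j\,\rho^j_{X_1M_1^j}\otimes\dots\otimes\rho^j_{X_kM_k^j}$$
for a probability vector $w$.

For $k=2$, this is the structure that characterizes $I(X_1:X_2|M)=0$ in finite dimensions [23].

**Definition 2 (Error density).** Let $F=\rho_M^{-1/4}\rho_{XM}\rho_M^{-1/4}$. For a classical and a quantum system $X$, respectively, we set
$$q_X(z)=\int\operatorname{tr}[F(x)F(x+z)]\,dx,\qquad q_X(z)=\operatorname{tr}\big[F\,D(z)FD(z)^\dagger\big].$$

In the classical case, $q_X$ is the density of $X-\hat X$, where $\hat X$ is the outcome of the pretty good measurement on $M$.

**Lemma 1 (Properties of the error density).** *The function $q_X$ is a continuous even probability density with $\hat q_X\ge0$ and*
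$$q_X(0)=\int\hat q_X=e^{-S_2(X|M)} .$$
*If $XM_1$ and $RM_2$ are in a product state and $Y$ is $X$ displaced by $R$, then the error density of $Y$ given $M_1M_2$ is $q_X*q_R$.*

*Proof.* Let $F_x$ be $F$ displaced by $x$. Then $q_X(x-y)=\operatorname{tr}[F_xF_y]$, so $q_X$ is continuous, even, nonnegative and positive definite. The identity $\int F_x\,dx=\mathbb 1_X\otimes\rho_M^{1/2}$ gives $\int q_X=1$. The claims on $\hat q_X$ follow from Bochner's theorem. For the last claim, insert the operator $\int F_x\otimes F_{RM_2}(x)\,dx$ associated with $Y$ into Definition 2. ∎

For $\operatorname{Re}z>0$ we define
$$W(z)=\exp\Big(\frac2\pi\int_0^z\frac{\arctan u}u\,du\Big).$$

**Lemma 2 (The functions $\delta$ and $W$).**

*(i) The functions $L$ and $\delta$ are symmetric about $1/2$, and $\delta$ is concave. The constants $c_k$ decrease from $c_2=e^{4G/\pi}/4$ to $2/\pi$.*

*(ii) The function $W$ extends continuously to $\operatorname{Re}z\ge0$ and satisfies $W(z)=zW(1/z)$. The ratio $|W(z)|/\max(1,|z|)$ is bounded, and equals $1$ on the imaginary axis.*

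*(iii) If $t=\cot(\pi\lambda/2)$ with $0<\lambda<1$, then $W(t)=t^{1-\lambda}e^{L(\lambda)}$.*

*Proof.* (i) The integrand of $L$ is odd about $1/2$, and $\delta''(s)=\frac\pi{\sin\pi s}-\frac1{s(1-s)}\le0$. Moreover $\delta(0)=0$, $\delta'(0)=\log\frac\pi2$ and $L(1/2)=2G/\pi$.

(ii) The singularities of $\arctan$ at $\pm i$ are integrable. The functional equation follows from $\arctan z+\arctan(1/z)=\pi/2$. It reduces the remaining claims to $|z|\le1$, and $\log W(iy)$ is imaginary for $-1\le y\le1$.

(iii) The logarithms of both sides have derivative $(1-\lambda)\frac{d}{d\lambda}\log t$, and both tend to $0$ as $\lambda\to1$. ∎

We also need Pisier's norms. For a matrix-valued function $F$ on $\mathbb R^d$, let $\|F\|_p=(\int\operatorname{tr}|F|^p)^{1/p}$ and
$$\|F\|_{\infty,p}=\sup_{\|a\|_{2p},\|b\|_{2p}\le1}\|aFb\|_p,\qquad\|F\|_{s,p}=\inf_{F=aF'b}\|a\|_{2s}\|F'\|_{\infty,p}\|b\|_{2s}.$$
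Here $a,b$ are constant matrices, measured in Schatten norms. We use the following standard facts, for which we refer to [24, Chapters 1–2] and the summary in [16, Section 3].

- **(N1)** $\|F\|_{p,p}=\|F\|_p$. For $F\ge0$, the infimum above can be restricted to $a=b>0$.
- **(N2)** $\|\sum_ja_jF_jb_j\|_p\le\|\sum_ja_ja_j^\dagger\|_p^{1/2}\,\|\sum_jb_j^\dagger b_j\|_p^{1/2}\,\max_j\|F_j\|_{\infty,p}$.
- **(N3)** For $p<\infty$, the norm dual to $\|\cdot\|_{2,p}$ under $\int\operatorname{tr}[FF']$ is $\|\cdot\|_{2,p'}$, where $1/p+1/p'=1$.
- **(N4)** For fixed $s$, the norms $\|\cdot\|_{s,p}$ form a complex interpolation scale in $1/p$.
- **(N5)** For a linear map $T$ acting entrywise, the completely bounded norm $\|T\|_{\mathrm{cb},p\to r}=\sup_F\|TF\|_{s,r}/\|F\|_{s,p}$ does not depend on $s$. The supremum includes all matrix sizes.
- **(N6)** The function $(x,y)\mapsto F(x)\otimes F'(y)$ has $(s,p)$-norm at most $\|F\|_{s,p}\|F'\|_{s,p}$.

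Fact (N6) reduces to $s=\infty$. There it follows by interpolation from $p=1$ and $p=\infty$, where it is the cross-norm property of the projective and spatial tensor products.

## 3 Interpolation in complex time

In Sections 3 and 4 we fix $0<\lambda<1$ and put $1/p=1-\lambda/2$. We write $K(g)$ for the completely bounded $p\to p'$ norm of $F\mapsto g*F$. By (N3) and (N5), $K(g)$ is the best constant, over all matrix sizes, in
$$|B_g(F,F')|\le K(g)\|F\|_{2,p}\|F'\|_{2,p},\qquad B_g(F,F'):=\int\operatorname{tr}[F'\,(g*F)].\tag{4}$$

**Lemma 3 (Interpolation bounds).** *For every $g\in L_{1/\lambda}$ we have $K(g)\le\|g\|_{1/\lambda}$. For $t=\cot(\pi\lambda/2)$ we have $K(\gamma_t)\le W(t)^{-d/2}$.*

*Proof.* Taking $a,b$ of rank one in the definition of $\|F\|_{\infty,1}$ shows that $\|g*F\|_\infty\le\|g\|_\infty\|F\|_{\infty,1}$. With (N3) and (N5), this gives the first of the bounds
$$|B_g(F,F')|\le\|g\|_\infty\|F\|_{2,1}\|F'\|_{2,1},\qquad|B_g(F,F')|\le\|\hat g\|_\infty\|F\|_{2}\|F'\|_{2}.\tag{5}$$
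The second is Plancherel's theorem. Since $\|\hat g\|_\infty\le\|g\|_1$, multilinear interpolation proves the first claim.

The map $z=\cot(\pi\zeta/2)$ sends the strip $0<\operatorname{Re}\zeta<1$ onto the right half-plane. Put $g_\zeta=W(z)^{d/2}\gamma_z$. By Lemma 2(ii):

- on $\operatorname{Re}\zeta=0$, the number $z$ is imaginary with $|z|>1$, or infinite, and $\|g_\zeta\|_\infty=1$;
- on $\operatorname{Re}\zeta=1$, it is imaginary with $|z|<1$, and $\|\hat g_\zeta\|_\infty=1$.

The same lemma shows that $\min(\|g_\zeta\|_\infty,\|\hat g_\zeta\|_\infty)$ is bounded on the strip. Hence the forms $B_{g_\zeta}$ are uniformly bounded on $L_1\cap L_2$. For fixed arguments they are analytic in $\zeta$ and continuous up to the boundary. The interpolation theorem for analytic families [25], with (5) and (N4), gives $K(g_\lambda)\le1$. ∎

## 4 Completely bounded Young inequality

For a random vector $X$ with density $\mu$, define $\kappa(X)=\kappa(\mu)=K(\mu^\lambda)$. Since $K$ is a norm, Lemma 3 gives
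$$|\kappa(\mu)-\kappa(\mu')|\le\|\mu^\lambda-\mu'^\lambda\|_{1/\lambda}\le\|\mu-\mu'\|_1^\lambda.\tag{6}$$

**Lemma 4 (Chain rule).**

*(i) $\kappa(X)$ is invariant under invertible affine maps of $X$.*

*(ii) If $X$ and $Y$ are independent, then $\kappa(X,Y)\ge\kappa(X)\kappa(Y)$.*

*(iii) For every joint density, $\kappa(X,Y)\le\kappa(X)\,\sup_x\kappa(Y|X=x)$.*

*Proof.* (i) Translations are isometries for all the norms involved. For a linear map $U$, a change of variables gives $K(g\circ U)=|\det U|^{-1-1/p'+1/p}K(g)=|\det U|^{-\lambda}K(g)$. This factor cancels the Jacobian in $\mu^\lambda$.

(ii) Use (N5) with $s=p'$, test on tensor products, and apply (N1) and (N6).

(iii) Put $g=\mu_{XY}^\lambda$ and $m=\mu_X^\lambda\cdot\sup_x\kappa(Y|X=x)$, so that $K(g(x,\cdot))\le m(x)$. We must show that $K(g)\le K(m)$.

We use (N5) with $s=p$. By density, it suffices to consider finite sums $F(x,y)=\sum_j1_{Q_j}(x)F_j(y)$ over disjoint cubes, with $\|F\|_p<1$. By (N1) we can write $F_j=a_jf_jb_j$ with $\|f_j\|_{\infty,p}\le1$, in such a way that
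$$\alpha=\sum_j1_{Q_j}a_ja_j^\dagger,\qquad\beta=\sum_j1_{Q_j}b_j^\dagger b_j$$
satisfy $\|\alpha\|_p,\|\beta\|_p\le1$. Then $(g*F)(x,\cdot)=\sum_ja_jh_{j,x}b_j$, where
$$h_{j,x}=\int_{Q_j}g(x-x',\cdot)*f_j\,dx',\qquad\|h_{j,x}\|_{\infty,p'}\le(m*1_{Q_j})(x).$$
Let $u,v$ be matrices. We apply (N2) for fixed $x$, and then the Cauchy–Schwarz inequality in $x$, to get
$$\|u(g*F)v\|_{p'}\le\|u(m*\alpha)u^\dagger\|_{p'}^{1/2}\,\|v^\dagger(m*\beta)v\|_{p'}^{1/2}.\tag{7}$$

Let $K'>K(m)$. The positive functions $m*\alpha$ and $m*\beta$ have $(p,p')$-norm less than $K'$. By (N1), there are $a,b>0$ with $\|a\|_{2p}^2,\|b\|_{2p}^2\le K'$ and
$$\|a^{-1}(m*\alpha)a^{-1}\|_{\infty,p'}\le1,\qquad\|b^{-1}(m*\beta)b^{-1}\|_{\infty,p'}\le1.$$
Now (7) implies $\|a^{-1}(g*F)b^{-1}\|_{\infty,p'}\le1$. Therefore $\|g*F\|_{p,p'}\le K'$. ∎

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$. By Lemma 4(i), $\kappa$ takes the value $\kappa(Z)>0$ on every nondegenerate Gaussian vector in $\mathbb R^d$.

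**Lemma 5 (Small perturbations of a Gaussian).** *If $V$ is independent of $Z$ and $|V|\le\varepsilon\le\lambda/4$, then $\kappa(Z+V)\le(1+C\varepsilon^3)\kappa(Z)$, where $C$ depends only on $d$ and $\lambda$.*

*Proof.* After a translation, $\mathbb EV=0$ and $|V|\le2\varepsilon$. Let $V'$ be a centered Gaussian vector, independent of $Z$, with the covariance of $V$. The densities of $Z+V$ and $Z+V'$ are
$$\mu(x)=\gamma_1(x)\,\mathbb E\psi_x(V),\qquad\mu'(x)=\gamma_1(x)\,\mathbb E\psi_x(V'),\qquad\psi_x(v)=e^{x\cdot v-|v|^2/2}.$$
The second-order Taylor polynomial of $\psi_x$ has the same expectation under $V$ and $V'$. The remainder is at most $|v|^3(1+|x|+|v|)^3e^{|x||v|}$. Using $|x||v|\le\varepsilon|x|^2+|v|^2/4\varepsilon$, we obtain
$$|\mu-\mu'|\le C_1\varepsilon^3(1+|x|)^3e^{\varepsilon|x|^2}\gamma_1 .$$
Also $\mu'\ge\gamma_1/C_2$, and hence
$$|\mu^\lambda-\mu'^\lambda|\le\mu'^{\lambda-1}|\mu-\mu'|\le C_3\varepsilon^3(1+|x|)^3e^{-\lambda|x|^2/4}.$$
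The claim follows from (6) and $\kappa(\mu')=\kappa(Z)$. ∎

**Theorem 1 (Completely bounded Young inequality).** *Let $0<\lambda<1$ and $1/p=1-\lambda/2$. Every nonnegative $g\in L_{1/\lambda}(\mathbb R^d)$ satisfies*
$$K(g)\le\big(\lambda^\lambda e^{L(\lambda)}\big)^{-d/2}\,\|g\|_{1/\lambda}.\tag{8}$$

*Proof.* We first show that $\kappa$ is nondecreasing along the heat flow. Let $|X|\le r$, and let $X_t$ be a Brownian motion started at $X$. Fix $t_0>0$, and take $t\ge t_0$ and $h>0$ small.

Given $X=x$ and $X_{t+h}=y$, the vector $X_t$ is Gaussian with mean $\frac{ty+hx}{t+h}$ and covariance $\frac{th}{t+h}\mathbb 1$. Given only $X_{t+h}=y$, it is therefore an affine image of $Z+V$, with $V$ independent of $Z$ and $|V|\le r\sqrt h/t_0$. Lemmas 4 and 5 yield
$$\kappa(X_t)\kappa(Z)\le\kappa(X_t,X_{t+h}-X_t)=\kappa(X_{t+h},X_t)\le\kappa(X_{t+h})\,\kappa(Z)\big(1+C(r/t_0)^3h^{3/2}\big).$$
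We iterate from $t_0$ to $T$ and let $h\to0$. There are $O(1/h)$ steps, so
$$\kappa(X_{t_0})\le\kappa(X_T)=\kappa(Z+X/\sqrt T).$$
Letting $T\to\infty$ in Lemma 5 gives $\kappa(X_{t_0})\le\kappa(Z)$.

The densities of such vectors $X_{t_0}$ are $L_1$-dense among probability densities. By (6), $\kappa(\mu)\le\kappa(Z)$ for every $\mu$. Equivalently, $K(g)\le\kappa(Z)\|g\|_{1/\lambda}$ for every $g\ge0$.

Finally, take $t=\cot(\pi\lambda/2)$. Since $\|\gamma_t\|_{1/\lambda}=(\lambda^\lambda t^{\lambda-1})^{d/2}$, Lemmas 3 and 2(iii) give
$$\kappa(Z)=\frac{K(\gamma_t)}{\|\gamma_t\|_{1/\lambda}}\le\big(\lambda^\lambda e^{L(\lambda)}\big)^{-d/2}.\qquad∎$$

## 5 Entropy power inequality

**Proposition 1 (Norms of the error density).** *For a classical or quantum system $X$ and $0\le\lambda\le1$,*
$$\|q_X\|_{1/(1-\lambda)}\le\big(\lambda^\lambda e^{L(\lambda)}\big)^{-d/2}q_X(0)^\lambda .$$

*Proof.* The cases $\lambda=0,1$ follow from Lemma 1. Let $F\in L_1\cap L_2$ be any positive matrix-valued function, and put $q(z)=\int\operatorname{tr}[F(x)F(x+z)]\,dx$.

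Write $F=aF'a$ with $a=(\int F)^{1/2}$, $F'\ge0$ and $\int F'\le\mathbb 1$. The Cauchy–Schwarz inequality gives $\|F'\|_{\infty,1}\le1$. Hence $\|F\|_{2,1}^2\le\|\int F\|_2^2=\|q\|_1$, while $\|F\|_{2,2}^2=q(0)$. By (4) and (N4), every $g\ge0$ satisfies
$$\int gq=B_g(F,F)\le K(g)\|F\|_{2,p}^2\le K(g)\,\|q\|_1^{1-\lambda}q(0)^\lambda.\tag{9}$$
For classical $X$, the claim follows from Theorem 1 and duality.

For quantum $X$, apply (9) to the function $|Q|^{-1/2}1_Q(x)\,\Pi F_x\Pi$. Here $F_x$ is as in the proof of Lemma 1, $Q$ is a cube, and $\Pi$ is a projector of finite rank on $XM$. The corresponding $q$ is supported in $Q-Q$, and as $\Pi\to\mathbb 1$ it converges boundedly to
$$\frac{|Q\cap(Q-z)|}{|Q|}\,q_X(z).$$
This function increases to $q_X$ as the cube grows. So (9) holds for $q_X$, and we conclude as before. ∎

**Theorem 2 (Conditional collision entropy power inequality).** *Let $X_1$ be an $n$-mode quantum system or a classical system with values in $\mathbb R^{2n}$, and let $X_2,\dots,X_k$ be classical systems with values in $\mathbb R^{2n}$. Assume that they are conditionally independent given a finite-dimensional memory $M$, and that each $S_2(X_i|M)$ is finite. Let $C$ be $X_1$ displaced by $X_2+\dots+X_k$. Then every probability vector $(\lambda_1,\dots,\lambda_k)$ satisfies the linear inequality*
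$$\frac{S_2(C|M)}n\ge\sum_{i=1}^k\Big(\lambda_i\frac{S_2(X_i|M)}n-\lambda_i\log\lambda_i-\delta(\lambda_i)\Big).\tag{10}$$
*Consequently,*
$$\boxed{\ \exp\frac{S_2(C|M)}n\ \ge\ c_k\sum_{i=1}^k\exp\frac{S_2(X_i|M)}n\ \ge\ \frac2\pi\sum_{i=1}^k\exp\frac{S_2(X_i|M)}n\ }\tag{11}$$

*Proof.* Suppose first that the state is a product, and let $q_i$ be the error density of $X_i$. By Lemma 1, $q_C=q_1*\dots*q_k$. The sharp Young inequality [2], iterated, states that
$$\|q_1*\dots*q_k\|_\infty\le\prod_i\Big(\frac{\lambda_i^{\lambda_i}}{(1-\lambda_i)^{1-\lambda_i}}\Big)^{n}\|q_i\|_{1/(1-\lambda_i)}.$$
Inserting Proposition 1 and $L=H-\delta$ gives
$$q_C(0)\le\prod_i\big(\lambda_i^{\lambda_i}e^{\delta(\lambda_i)}\big)^nq_i(0)^{\lambda_i},$$
which is (10).

For a general state as in Definition 1, each of $q_C,q_1,\dots,q_k$ is the $w$-average of the error densities of the blocks. Hölder's inequality in the index $j$ then gives (10).

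Choosing $\lambda_i$ proportional to $\exp(S_2(X_i|M)/n)$ yields (11) with the constant $\exp(-\sum_i\delta(\lambda_i))$. By the concavity of $\delta$, this constant is at least $c_k$. ∎

## 6 Optimality of the conditional collision entropy power inequality

**Theorem 3 (Optimality).** *The following hold both for quantum and for classical $X_1$.*

*(i) Let $a,b\in\mathbb R$. There are $\lambda\in(0,1)$ and product states $\rho^{(n)}_{X_1M_1}\otimes\rho^{(n)}_{X_2M_2}$ with finite-dimensional memory $M=M_1M_2$ such that, as $n\to\infty$,*
$$\frac{S_2(X_1|M)}n\to a,\qquad\frac{S_2(X_2|M)}n\to b,\qquad\frac{S_2(C|M)}n\to\lambda a+(1-\lambda)b+H(\lambda)-2\delta(\lambda).$$

*(ii) For each $k\ge2$, $c_k$ is the largest constant for which the first inequality of (11) holds for all $n$.*

The construction starts from a bosonic memory, so we first describe the pretty good measurement in infinite dimensions. For a classical-quantum state $\rho$, define $V:\mathcal H_M\to L_2(\mathbb R^d;\mathcal H_M)$ by $(V\psi)(x)=\rho(x)^{1/2}\psi$. Then $V^\dagger V=\rho_M$, and
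$$\Omega=(VV^\dagger)^{1/2}=V\rho_M^{-1/2}V^\dagger$$
is a Hilbert–Schmidt operator with an operator-valued kernel $\Omega(x,y)$. Let $(X,\hat X)$ have the density $J_\rho(x,y)=\|\Omega(x,y)\|_2^2$.

Both marginals of $J_\rho$ equal $\operatorname{tr}\rho(x)$, and $J_\rho$ factorizes over tensor products. For a finite-dimensional memory, $X-\hat X$ has density $q_X$. Two applications of the Powers–Størmer inequality $\|\sqrt\sigma-\sqrt\tau\|_2^2\le\|\sigma-\tau\|_1$ [26] give
$$\|J_\rho-J_{\rho'}\|_1\le2\|\Omega-\Omega'\|_2\le2\sqrt2\,\|V-V'\|_2^{1/2}\le2\sqrt2\,\|\rho-\rho'\|_1^{1/4}.\tag{12}$$

**Lemma 6 (Entropy of Gaussian states).** *An $m$-mode Gaussian state with covariance matrix $\Gamma$ has von Neumann entropy*
$$m+\frac12\int_{-1/2}^{1/2}\log\det(\Gamma+iu\Delta)\,du .$$

*Proof.* In terms of the symplectic eigenvalues, the determinant is $\prod_j(\nu_j^2-u^2)$. Integration gives the usual expression $\sum_j\big[(\nu_j+\frac12)\log(\nu_j+\frac12)-(\nu_j-\frac12)\log(\nu_j-\frac12)\big]$ for the entropy [22]. ∎

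**Lemma 7 (A Gaussian memory).** *For every $\varepsilon>0$ there is a joint Gaussian state of a real variable $X$ and a memory $M$ with finitely many modes such that*
$$S(X|M)>-\varepsilon,\qquad\mathbb E(X-\hat X)^2\le\frac2\pi .$$

*Proof.* For an integer $l\ge1$, put $h=2^{-l}$ and $m=4^l$. For $1\le j\le m$, let
$$y_j=jh,\qquad\nu_j=\sqrt{y_j^2+\tfrac14},\qquad\theta_j^2=\frac{2hy_j^2}{\pi\nu_j},\qquad v_0=\frac{2hm}\pi .$$
Set $\Gamma=\bigoplus_j\nu_j\mathbb 1_2$ and $\theta=(\theta_1,0,\dots,\theta_m,0)^T$. For $|u|\le\frac12$, define
$$v(u):=v_0-\theta^T(\Gamma+iu\Delta)^{-1}\theta=\frac{2h}\pi\sum_{j=1}^m\frac{\frac14-u^2}{y_j^2+\frac14-u^2}.\tag{13}$$

Let $X$ be centered with variance $v_0$. Given $X=x$, let $M$ be in the Gaussian state with first moments $x\theta/v_0$ and covariance matrix $\Gamma'=\Gamma-\theta\theta^T/v_0$. This is a quantum state: since $\Gamma+\frac i2\Delta>0$ and $v(\frac12)=0$, the Schur complement criterion gives $\Gamma'+\frac i2\Delta\ge0$. The marginal $\rho_M$ is the product of thermal states with covariance matrix $\Gamma$.

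*Entropy.* We have $S(X)=\frac12\log(ev_0)$ and $\det(\Gamma'+iu\Delta)=\det(\Gamma+iu\Delta)\,v(u)/v_0$. By Lemma 6,
$$S(X|M)=S(X)+S(M|X)-S(M)=\frac12+\frac12\int_{-1/2}^{1/2}\log v(u)\,du .$$
The sums (13) are lower Riemann sums, and they increase to $\sqrt{1/4-u^2}$ as $l\to\infty$. The logarithm of this limit has integral $-1$. By monotone convergence, $S(X|M)\to0$.

*Error.* Let $\sigma_r$ be the eigenvalues of $\rho_M$ in the Fock basis, and put $Y=\int x\rho(x)\,dx$. The spectral decomposition of $\Omega$ gives
$$\mathbb E[X\hat X]=\operatorname{tr}[x\Omega x\Omega]=\sum_{r,s}\frac{|\langle r|Y|s\rangle|^2}{\sqrt{\sigma_r\sigma_s}}.$$
Gaussian integration by parts gives $Y=-i\sum_j\theta_j[P_j,\rho_M]$, where $P_j$ is the momentum of mode $j$. So only pairs $r,s$ that differ by one photon contribute. Adding a photon to mode $j$ multiplies $\sigma_r$ by $\tau_j=(\nu_j-\frac12)/(\nu_j+\frac12)$. Therefore
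$$\mathbb E[X\hat X]=\sum_j\theta_j^2\,\frac{(1-\tau_j)^2}{\sqrt{\tau_j}}\sum_r(r_j+1)\sigma_r=\sum_j\frac{\theta_j^2}{y_j}.$$
It follows that
$$\mathbb E(X-\hat X)^2=\frac{4h}\pi\sum_j\Big(1-\frac{y_j}{\nu_j}\Big)\le\frac4\pi\int_0^\infty\Big(1-\frac y{\sqrt{y^2+1/4}}\Big)dy=\frac2\pi .\qquad∎$$

**Lemma 8 (Typical subspaces).** *There are classical-quantum states on $\mathbb R^d$, $d\ge1$, with finite-dimensional memories, whose error densities $q_d$ satisfy*
$$q_d(0)=1,\qquad\int_{|z|^2\le d(2/\pi+o(1))}q_d(z)\,dz\ge\frac12\qquad(d\to\infty).$$

*Proof.* Fix $\varepsilon>0$, take $\rho$ from Lemma 7, and write $S(XM)=S(X)+S(M|X)$. Let $\Pi$ project onto the eigenvalues of $\rho_M^{\otimes d}$ that are at least $e^{-d(S(M)+\varepsilon)}$, so that $\operatorname{tr}\Pi\le e^{d(S(M)+\varepsilon)}$. Let $\rho'(x)$ be obtained from $\rho^{\otimes d}(x)$ by setting to zero all eigenvalues above $e^{-d(S(XM)-\varepsilon)}$. Let $\tilde\rho$ be the normalization of $\Pi\rho'\Pi$.

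By the law of large numbers, $\operatorname{tr}[\Pi\rho_M^{\otimes d}]\to1$ and $\|\rho'-\rho^{\otimes d}\|_1\to0$. Hence $\|\tilde\rho-\rho^{\otimes d}\|_1\to0$. By (12) and the law of large numbers, under $J_{\tilde\rho}$ the event $|X-\hat X|^2\le d(2/\pi+\varepsilon)$ has probability tending to one.

For large $d$ we have $\tilde\rho(x)\le2e^{-d(S(XM)-\varepsilon)}\Pi$. The error density $\tilde q$ of $\tilde\rho$ therefore obeys
$$\tilde q(0)=\int\operatorname{tr}\big[\tilde\rho(x)\,\tilde\rho_M^{-1/2}\tilde\rho(x)\tilde\rho_M^{-1/2}\big]dx\le2e^{-d(S(XM)-\varepsilon)}\operatorname{tr}\Pi\le e^{4\varepsilon d}.$$
Multiplying $X$ by $\tilde q(0)^{1/d}\le e^{4\varepsilon}$ makes the error density equal to $1$ at the origin. We conclude by letting $\varepsilon\to0$ slowly with $d$. ∎

**Proposition 2 (Saturation at all times).** *Every continuous positive definite probability density $q$ with $q(0)=1$ satisfies $\int q\gamma_t\le W(t)^{-d/2}$ for all $t>0$. The densities of Lemma 8 satisfy*
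$$\lim_{d\to\infty}\frac2d\log\int q_d\gamma_t=-\log W(t)\qquad\text{for all }t>0.\tag{14}$$

*Proof.* The function
$$\Theta(z)=\int q\gamma_z=\int\hat q(\xi)e^{-z|\xi|^2/2}d\xi$$
is analytic in the right half-plane and continuous on its closure. The two representations give $|\Theta(z)|\le\min(1,|z|^{-d/2})$. By Lemma 2(ii), the subharmonic function
$$u=\frac2d\log|\Theta|+\log|W|$$
is bounded above, and it is nonpositive on the imaginary axis. The Phragmén–Lindelöf principle gives $u\le0$, which is the first claim.

Write $\Theta_d,u_d$ for the functions associated with $q_d$. For real $T\ge1$, Lemma 8 gives
$$\Theta_d(T)\ge\tfrac12T^{-d/2}e^{-d(2/\pi+o(1))/2T}.$$
The functional equation of $W$ gives $\log W(T)\ge\log T+\frac2{\pi T}-T^{-3}$. The terms of order $1/T$ cancel, and we get
$$\liminf_{d\to\infty}u_d(T)\ge-T^{-3}.\tag{15}$$

Suppose that (14) fails at some $t$. Then there is $\eta>0$ with $u_d(t)\le-2\eta$ for infinitely many $d$. Choose $t'>t$ and $0<r<1$ such that the disc $\{|z-t'|\le r|z+t'|\}$ lies in $\operatorname{Re}z\ge t$, and $\log|W|\le\log W(t)+\eta$ on it. This disc does not depend on $d$.

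Since $\hat q_d\ge0$, we have $|\Theta_d(z)|\le\Theta_d(t)$ on the disc. So $u_d\le-\eta$ there for those $d$. Outside the disc, the maximum principle gives
$$u_d(z)\le\frac\eta{\log(1/r)}\log\Big|\frac{z-t'}{z+t'}\Big| .$$
In particular $u_d(T)\le-\frac{2\eta t'}{T\log(1/r)}$ for large $T$, which contradicts (15). ∎

**Lemma 9 (From classical to quantum inputs).** *Let $q$ be the error density of a classical system with values in $\mathbb R^{2n}$. There are $n$-mode quantum systems $A$ with finite-dimensional memories for which $\|\hat q_A-\hat q\|_1$ is arbitrarily small.*

*Proof.* Let $\Pi$ project onto the first $N$ Fock levels of one mode, and entangle this subspace maximally with a memory. The error density is $|\operatorname{tr}[\Pi D(z)]|^2/N$, and its Fourier transform is
$$\frac1N\operatorname{tr}\big[\Pi D(\Delta\xi)\Pi D(\Delta\xi)^\dagger\big]=1-\frac1{2N}\big\|[D(\Delta\xi),\Pi]\big\|_2^2 .$$
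The commutator of $\Pi$ with the generator of $D(\Delta\xi)$ has trace norm $|\xi|\sqrt{2N}$. Hence
$$\|[D(\Delta\xi),\Pi]\|_2^2\le\|[D(\Delta\xi),\Pi]\|_1\le|\xi|\sqrt{2N},$$
and the Fourier transform tends pointwise to $1$ as $N\to\infty$. Take $n$ copies of this state and displace them by the given classical system. The claim follows from Lemma 1 and dominated convergence. ∎

*Proof of Theorem 3.* For product states, $e^{-S_2(C|M)}=\int\prod_i\hat q_{X_i}$ with $0\le\hat q_{X_i}\le1$. By Lemma 9, it therefore suffices to treat classical $X_1$. Put $d=2n$.

(ii) Take $k$ independent copies of the state of Lemma 8, so that $S_2(X_i|M)=0$. Let $\lambda=1/k$ and $t=\cot(\pi\lambda/2)$. Hölder's inequality gives
$$\int q_d\gamma_t\le\|\hat q_d\|_k\|\hat\gamma_t\|_{1/(1-\lambda)}=e^{-S_2(C|M)/k}\Big(\frac{1-\lambda}t\Big)^{(1-\lambda)n}.$$
By (14) and Lemma 2(iii),
$$\limsup_{n\to\infty}\frac{S_2(C|M)}n\le k\big[L(\lambda)+(1-\lambda)\log(1-\lambda)\big]=\log(kc_k).$$

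(i) By (14) and the functional equation of $W$,
$$\frac1n\log\int q_d(x)e^{-\beta|x|^2/2}dx\to-\log W(\beta)\qquad\text{for all }\beta>0.$$
The limit is differentiable in $\beta$. Chernoff's bound then shows that, under the probability density proportional to $q_de^{-\beta|x|^2/2}$, the ratio $|x|^2/d$ converges in probability to $(\log W)'(\beta)$.

For $\beta=\tan(\pi\lambda/2)$ this derivative is $\lambda/\beta$, and $\log W(\beta)=L(\lambda)+\lambda\log\beta$. Thus $q_d$ gives mass at least
$$m_1=e^{-n[L(\lambda)+\lambda\log\beta-\lambda]-o(n)}$$
to a shell $|x|^2/d=\lambda/\beta+o(1)$. Replacing $\lambda$ by $1-\lambda$, it also gives mass at least
$$m_2=e^{-n[L(\lambda)-(1-\lambda)\log\beta-(1-\lambda)]-o(n)}$$
to a shell $|x|^2/d=(1-\lambda)\beta+o(1)$.

Take two independent copies of the state, and multiply their variables by $e^{a/2}$ and $e^{b/2}$. Their collision entropies become $na$ and $nb$. Call their error densities $f_1$ and $f_2$. By continuity, there is $\lambda\in(0,1)$ with $e^{a-b}=\frac{1-\lambda}\lambda\tan^2\frac{\pi\lambda}2$. For this $\lambda$, the two rescaled shells have the same limiting value
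$$r=e^a\lambda/\beta=e^b(1-\lambda)\beta$$
of $|x|^2/d$. So both lie in $\mathcal S=\{x:|\log(|x|/\sqrt{rd})|\le\varepsilon_d\}$ for some $\varepsilon_d\to0$.

Let $U=e^sO$, where $O$ is a Haar-distributed orthogonal matrix and $s$ is independent and uniform in $[-2\varepsilon_d,2\varepsilon_d]$. For $x,y\in\mathcal S$, the density of $Ux$ at $y$ is $(4\varepsilon_d\,d\,|B_y|)^{-1}$, where $B_y$ is the centered ball of radius $|y|$. Integrating $\gamma_r$ over this ball shows that $|B_y|\le(er)^ne^{o(n)}$. Hence
$$\mathbb E\int f_1(x)f_2(Ux)\,dx\ge m_1m_2(er)^{-n}e^{-o(n)}.$$
Fix a value of $U$ for which the integral is at least its mean, and replace $X_2$ by $U^{-1}X_2$. Its error density becomes $|\det U|\,f_2(Ux)$, with $|\det U|=e^{o(n)}$. We obtain
$$\limsup_{n\to\infty}\frac{S_2(C|M)}n\le2L(\lambda)+(2\lambda-1)\log\beta+\log r .$$
Averaging the two expressions for $\log r$ with weights $\lambda$ and $1-\lambda$ turns the right-hand side into $\lambda a+(1-\lambda)b+2L(\lambda)-H(\lambda)$. This is the claimed limit, and (10) gives the matching lower bound. ∎

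## 7 Applications

### 7.1 The collision entropy power along the heat flow

Let $\mathcal N(t)$ be the quantum heat semigroup, which displaces its input by an independent random vector with density $\gamma_t$. In this case, (2) says that the conditional entropy power grows by at least $et$. The optimal bound for the collision entropy is nonlinear in $t$.

**Theorem 4 (Gaussian noise).** *Let $A$ have $n$ modes, let $M$ be finite-dimensional, and let $P(t)$ be the value of $\exp(S_2(A|M)/n)$ on the state $(\mathcal N(t)\otimes\mathbb 1_M)(\rho_{AM})$. Then*
$$P(t)\ge P(0)\,W\!\Big(\frac{2t}{P(0)}\Big)\qquad\text{for all }t>0.$$
*For every $P_0>0$ there is a sequence of states with $n\to\infty$ such that $P(t)\to P_0W(2t/P_0)$ for all $t\ge0$.*

*Proof.* The noise has error density $\gamma_{2t}$, so $P(t)^{-n}=\int q_A\gamma_{2t}$. The inequality is the first part of Proposition 2, applied to $P(0)^nq_A(\sqrt{P(0)}\,x)$. For the second claim, multiply the variables of Lemma 8 by $\sqrt{P_0}$, apply Lemma 9 with accuracy $e^{-n^2}$, and use (14). ∎

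The slope of this bound at $t=0$ is $4/\pi$. It takes the place of the constant $e$ in the isoperimetric inequality of [8].

### 7.2 The completely bounded norm of the classical heat semigroup

**Theorem 5 (Exact completely bounded norm).** *Let $d\ge1$, $t>0$, $1<p<2$ and $\lambda=2/p'$. The classical heat semigroup $\mathcal N_{\rm cl}(t)f=\gamma_t*f$ satisfies*
$$\|\mathcal N_{\rm cl}(t)\|_{\mathrm{cb},p\to p'}=\big(t^{1-\lambda}e^{L(\lambda)}\big)^{-d/2}.$$
*In particular, the constant in (8) is optimal in every dimension.*

*Proof.* By Lemma 4(ii) and (iii), $\kappa(Z)=\kappa_1^d$, where $\kappa_1$ is the value in dimension one. Therefore
$$K(\gamma_t)=\kappa_1^d(\lambda^\lambda t^{\lambda-1})^{d/2}\qquad\text{for all }d\text{ and }t.$$
By (9), $K(\gamma_t)\ge\int q_d\gamma_t$. Take $t=\cot(\pi\lambda/2)$ and let $d\to\infty$. Then (14) and Lemma 2(iii) give $\kappa_1\ge(\lambda^\lambda e^{L(\lambda)})^{-1/2}$. Theorem 1 gives the reverse inequality. ∎

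For example, take $d=2$ and $p=4/3$. The constant in (8) is $\sqrt2\,e^{-2G/\pi}=0.789\ldots$, whereas the sharp scalar constant [2] is $\sqrt{16/27}=0.769\ldots$.

## 8 Conclusion

The conditional entropy power inequality for additive noise has the classical constant at order one, but this feature does not extend to order two. For the collision entropy and finite-dimensional memories, we have found the best inequality between input, noise and output that is valid for all numbers of modes. A quantum memory lowers the constant from $27/32$ to $e^{4G/\pi}/4$ for two summands, and from $2/e$ to $2/\pi$ for arbitrarily many.

The optimality in Theorems 3 and 4 is asymptotic in the number of modes, and we have not determined the best constants for fixed $n$. Other Rényi orders above one, and the completely bounded norm of the heat semigroup between general non-conjugate exponents, are not settled here.
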